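\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}[proposition]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}

\begin{document}
\title{A sharp threshold and arbitrary mean-field limits for non-linear Hawkes processes with inhibition on an Erd\H{o}s-R\'enyi graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\renewcommand{\thefootnote}{}
\footnotetext{\emph{AMS subject classification.} 60G55 (Primary), 60F15, 60K37 (Secondary).}
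\footnotetext{\emph{Keywords and phrases.} Multivariate Hawkes process; Erd\H{o}s-R\'enyi graph; balanced network; quenched limit.}}

\begin{abstract}
\noindent
We consider a non-linear Hawkes process with interaction strength $\theta_N$ on a directed $q$-Erd\H{o}s-R\'enyi graph with $N$ vertices, where $0<q<1$ is fixed. A vertex is excitatory with probability $p_N$ and inhibitory otherwise. The time horizon is finite, the transfer function is positive, bounded and Lipschitz, and the kernel is $\mathcal C^1$ and non-zero. If $N\theta_N(2p_N-1)$ converges, we show that the mean-field limit holds uniformly in the vertices if and only if $N\theta_N^2\log N\to0$.

In the critical case $p_N=\frac12$, $\theta_N=N^{-1/2}$, we assume further that the transfer function is sigmoid, and that the kernel is non-negative and behaves like a power at $0$. Then, for almost every realization of the graph and the types, \emph{every} continuous stochastic process starting in $0$ is a subsequential limit in law of the rescaled difference of excitatory and inhibitory spike counts. Any given such law is also approximated, with probability tending to one, after changing slightly more than $\sqrt N$ types.
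\end{abstract}

\section{Introduction}
Hawkes processes \cite{Hawkes} are point processes in which past points change the current jump rate. In the non-linear version \cite{BM}, the rate is a function $h$ of a linear filter of the past, which allows for inhibition. They are a standard model for spike trains of neurons. Their mean-field limits have been studied since \cite{DFH}; see \cite{AN} for inhomogeneous random graphs.

We work with the model of Stiefel \cite{Stiefel}. Neurons sit on a directed Erd\H{o}s-R\'enyi graph with edge probability $q$. Each one is excitatory with probability $p$ and inhibitory otherwise, and each edge has strength $\theta_N$. For $p\ne\frac12$ and $\theta_N=1/N$, \cite[Theorem~1.1]{Stiefel} states that the inputs converge to the solution of a deterministic convolution equation, almost surely and uniformly in the vertices. The critical case $p=\frac12$, $\theta_N=N^{-1/2}$ is left open. Simulations in \cite[Section~3.2]{Stiefel} suggest that the martingale part of the input is Brownian, while its drift depends on the graph in a complicated way.

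On the complete graph the critical case is understood. The limit solves a stochastic convolution equation in which the random types enter through one real parameter \cite{PRS}. For a Markovian variant, Erny \cite{Erny} gives rates, and observes that every value of this parameter occurs along subsequences. Related rate networks with disordered weights have been treated by numerical and non-rigorous methods \cite{GPTW,HF,Sherf}. These works find that the population dynamics remains random as $N\to\infty$. A spectral counterpart is given by the random outliers in \cite{Tao}.

\medskip
The present paper determines how far Theorem~1.1 of \cite{Stiefel} can be extended in the interaction strength, for fixed $q\in(0,1)$, positive $h$ and finite time. Provided that the net drive $N\theta_N(2p_N-1)$ converges, its conclusion holds if and only if $N\theta_N^2\log N\to0$ (Theorem~\ref{T1}).

In the critical case it fails in the strongest possible way. For a class of sigmoid transfer functions and non-negative kernels without delay, which includes the simulated example of \cite{Stiefel}, we identify the almost sure set of limit points of the conditional law of the net activity given the graph. It consists of \emph{all} laws of continuous processes starting in $0$ (Theorem~\ref{T2}). The spike trains of finitely many vertices can be prescribed at the same time. We also prove the approximations of the martingale covariations observed in \cite{Stiefel}, and show that the drift can be any bounded Lipschitz functional of the past, up to an error whose bound does not depend on that functional (Theorem~\ref{T3}).

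\medskip
The proofs rest on two facts. First, given all spikes, the posterior densities of the neighbourhoods of different vertices are exactly uncorrelated. This gives the a priori estimate of central limit order that is missing in \cite{Stiefel}. Second, an Erd\H{o}s-R\'enyi graph can be generated so that it contains any given feed-forward circuit, without changing its law. A surplus of order $\sqrt N$ of one type in the units of the circuit then makes it act on the whole network.

Averaging a likelihood over the incoming weights goes back to work on spin glass dynamics \cite{BAG}. The approximation property of circuits is in the tradition of \cite{Cybenko,MJS}. That large random networks contain useful subnetworks is known in machine learning, where these are extracted by pruning \cite{Malach} or by learning biases \cite{Williams}. In Theorem~\ref{T2}.1 and \ref{T2}.2 the network is not modified at all.

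\section{Model and assumptions}
Fix $T>0$. We write $\|\cdot\|$ for supremum norms, $(f*g)(t)=\int_0^tf(t-s)g(s)ds$, and $[y]_a^b=(y\vee a)\wedge b$. The space $\mathcal D$ of c\`adl\`ag functions on $[0,T]$ carries the Skorohod topology, and $\mathcal C_0\subset\mathcal D$ consists of the continuous functions starting in $0$. Sets $\mathcal P(\cdot)$ of probability measures carry the weak topology.

\begin{definition}[Hawkes process on a signed graph]\label{def}
A \emph{configuration} consists of types $U\in\{\pm1\}^N$ and edges $V\in\{0,1\}^{N\times N}$, where $V_{ji}=1$ indicates an edge $j\to i$. Put $V_{j0}:=1$. Given $(U,V)$, the Hawkes process $Z^N$ consists of counting processes $Z^{N,1},\dots,Z^{N,N}$ without common jumps, where $Z^{N,i}$ has intensity $h(I^{N,i}_{t-})$ and
\[
J^{N,i}_t=\theta_N\sum_{j=1}^NU_jV_{ji}Z^{N,j}_t,\qquad I^{N,i}_t=\int_{[0,t]}\varphi(t-s)\,dJ^{N,i}_s,\qquad i=0,\dots,N.
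\]
We call $X^N:=J^{N,0}$ the \emph{net activity}. The \emph{drift} and the total weight at $i$ are
\[
D^{N,i}_t=\theta_N\sum_{j=1}^NU_jV_{ji}h(I^{N,j}_t),\qquad W^{N,i}=\theta_N\sum_{j=1}^NU_jV_{ji}.
\]
Further, $M^{N,i}=J^{N,i}-\int_0^\cdot D^{N,i}_sds$ is the martingale part, and $\bar h^N_t=\frac1N\sum_{j=1}^Nh(I^{N,j}_t)$.
\end{definition}

\noindent
We write $\E_{UV}$ for expectation given the configuration, and call the corresponding laws \emph{quenched}.

\begin{assumption}[Mean-field setting]\label{A1}
\leavevmode
\begin{enumerate}
\item All $U_j,V_{ji}$ with $i,j\ge1$ are independent, $\PP(U_j=1)=p_N$ and $\PP(V_{ji}=1)=q$, where $q\in(0,1)$ is fixed. Moreover $\theta_N>0$.
\item $h$ is strictly positive, bounded and Lipschitz. We set $\lambda:=\|h\|$.
\item $\varphi\in\mathcal C^1([0,T])$ is not identically zero.
\end{enumerate}
\end{assumption}

\begin{assumption}[Critical setting]\label{A2}
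In addition to Assumption~\ref{A1}:
\begin{enumerate}
\item $p_N=\frac12$ and $\theta_N=N^{-1/2}$, and the configurations are the restrictions of one infinite array $(U_j,V_{ji})_{i,j\ge1}$.
\item $h$ is sigmoid, in the sense that $h_\pm=\lim_{y\to\pm\infty}h(y)$ exist and $h_-<h_+$.
\item $\varphi\ge0$, and $\varphi(t)=t^\beta\ell(t)$ with $\beta\ge0$, $\ell\in\mathcal C^1([0,T])$ and $\ell(0)>0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption~\ref{A2} covers exponential and Erlang kernels. It covers the simulation in \cite{Stiefel}, where $q=\frac12$, $h=1+\frac2\pi\arctan$ and $\varphi$ is exponential. Scaling $\varphi$ shows that $\theta_N=cN^{-1/2}$ is covered for every $c>0$.
\end{remark}

\section{Results on the mean-field model}

\subsection{Below the critical scaling}

\begin{theorem}[Range of validity of the mean-field limit]\label{T1}
Let Assumption~\ref{A1} hold and $N\theta_N(2p_N-1)\to a\in\R$. Let $I$ be the unique solution of $I=aq\,\varphi*h(I)$.
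\begin{enumerate}
\item If $N\theta_N^2\to0$, then $\E\|I^{N,i}-I\|^2\to0$ for each $i\ge1$.
\item If $N\theta_N^2\log N\to0$, then $\max_{1\le i\le N}\|I^{N,i}-I\|\to0$ almost surely, however the processes for different $N$ are coupled.
\item If $N\theta_N^2\log N\not\to0$, then $\max_{1\le i\le N}\|I^{N,i}-I\|$ does not converge to $0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
The setting of \cite[Theorem~1.1]{Stiefel} is $\theta_N=1/N$ and $a=2p-1$. The Gronwall argument used there compares the vertices one by one, with a Lipschitz constant of order $N\theta_N$. In Theorem~\ref{T1} this constant may be almost as large as $\sqrt N$.
\end{remark}

\subsection{The critical case}
Fix $n\ge0$. Let $Q^N\in\mathcal P(\mathcal D^{n+1})$ be the quenched law of $(X^N,Z^{N,1},\dots,Z^{N,n})$, and $\mathbf W^N=(W^{N,0},\dots,W^{N,n})$. Both are functions of the configuration.

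Let $\mathcal T_n$ be the set of laws of all $(X,\bar Z^1,\dots,\bar Z^n)$ of the following kind. The process $X$ has paths in $\mathcal C_0$, and $r^1,\dots,r^n$ are measurable processes with values in $[h_-,h_+]$. The joint law of $(X,r^1,\dots,r^n)$ is arbitrary. Given these processes, the $\bar Z^i$ are independent Poisson processes with intensities $r^i$.

\begin{theorem}[Every continuous process is a limit]\label{T2}
Let Assumption~\ref{A2} hold, and let $O$ be an open neighbourhood of a point of $\R^{n+1}\times\mathcal T_n$.
\begin{enumerate}
\item $\liminf_{N\to\infty}\PP\big((\mathbf W^N,Q^N)\in O\big)>0$.
\item Almost surely, every point of $\R^{n+1}\times\mathcal T_n$ is a limit point of the sequence $(\mathbf W^N,Q^N)_N$. In particular, the set of limit points of the quenched laws of $X^N$ is almost surely equal to $\mathcal P(\mathcal C_0)$.
\item Let $k_N/\sqrt N\to\infty$. With probability tending to one, at most $k_N$ types can be changed, keeping all edges, so that the new configuration satisfies $(\mathbf W^N,Q^N)\in O$.
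\end{enumerate}
\end{theorem}

\begin{remark}[No finite-dimensional family of limit equations]
The set $\mathcal P(\mathcal C_0)$ contains a closed copy of the Banach space $\mathcal C_0$, so it is not $\sigma$-compact. Hence no continuous family of laws indexed by $\R^d$ contains all limit points. This contrasts with the one-parameter family for $q=1$ \cite{PRS,Erny}. The limit points include, for example, fractional Brownian motions and all deterministic paths in $\mathcal C_0$.

Some conditions on $h$ and $\varphi$ are needed. If $h$ is constant, or if $\varphi$ vanishes near $0$, then every limit of $X^N$ starts as a Brownian motion with linear drift.
\end{remark}

\noindent
The same phenomenon is visible in the average spike count, and slightly below the critical scaling.

\begin{corollary}\label{cor}
Let Assumption~\ref{A2} hold.
\begin{enumerate}
\item Let $h$ be non-decreasing, and let $\mathbb L$ be the set of absolutely continuous $y\in\mathcal C_0$ with $h_-\le y'\le h_+$. Almost surely, the set of limit points of the quenched laws of $\frac1N\sum_jZ^{N,j}$ is $\mathcal P(\mathbb L)$.
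\item One can replace $N^{-1/2}$ by a deterministic sequence $\theta_N=o(N^{-1/2})$ such that $\E\|I^{N,i}\|^2\to0$ for each $i\geq 1$, while almost surely every element of $\mathcal P(\mathcal C_0)$ is a limit point of the quenched laws of $X^N$.
\end{enumerate}
\end{corollary}

\noindent
We turn to the decomposition into martingale part and drift. Call a measurable $b:[0,T]\times\mathcal D\to\R$ \emph{admissible} if it is bounded, $b(t,x)$ depends only on $x|_{[0,t]}$, it is Lipschitz in $x$ for $\|\cdot\|$ uniformly in $t$, and it is continuous in $t$ for continuous $x$.

\begin{theorem}[Martingale part and drift]\label{T3}
Let Assumption~\ref{A2} hold.
\begin{enumerate}
\item There is $C$ such that, for all $N$, $t\le T$, $0\le i\le N$ and $1\le k,l\le N$, we have $\E(D^{N,i}_t)^2\le C$, and
\[
\frac1N\sum_j(V_{jk}-q)(V_{jl}-q)h(I^{N,j}_t)-1_{k=l}\,q(1-q)\bar h^N_t,\qquad\frac1N\sum_j(V_{jk}-q)h(I^{N,j}_t)
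\]
have second moments at most $C/N$.
\item There is $C_*$, depending only on $\lambda,T,n$, with the following property. For all admissible $b^0,\dots,b^n$, all $w\in\R^{n+1}$ and $\varepsilon>0$, the probability that
\begin{align}
&\max_{0\le i\le n}|W^{N,i}-w_i|\le\varepsilon,\label{G1}\\
&\E_{UV}\int_0^T\sum_{i=0}^n\big(D^{N,i}_t-b^i(t,X^N)\big)^2\frac{dt}{\sqrt t}\le C_*\label{G2}
\end{align}
both hold has a positive lower limit as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{T3}.1 proves the approximations of the covariations found numerically in \cite[Section~3.2]{Stiefel}. The simulation there also shows two vertices with equal total weights and different drifts. By Theorem~\ref{T3}.2, with $w_1=w_2$, the difference of the drifts can have any size and, up to a fixed error, any admissible shape.

We do not prove that $Q^N$ converges in distribution. By Theorem~\ref{T2}.1, any limit for $n=0$ has all of $\mathcal P(\mathcal C_0)$ as its support. The probabilities that our proof gives are positive but extremely small, and we do not know whether the order $\sqrt N$ in Theorem~\ref{T2}.3 is optimal.
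\end{remark}

\section{Proofs}
Subsections~\ref{ss:conv} and~\ref{ss:ref} contain facts on convolutions and the basic estimate. In~\ref{ss:circ} we study circuits, and in~\ref{ss:weights} we find them in the random graph. Theorem~\ref{T1}, proved in~\ref{ss:T1}, needs only Lemmas~\ref{l:conv}.1 and~\ref{l:dec}. The remaining results are proved in~\ref{ss:T2}. We mostly drop the superscript $N$. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

\subsection{Convolution lemma}\label{ss:conv}
Let $\Phi(t)=\int_0^t\varphi(s)ds$. Call $\xi\in\mathcal C([0,T])$ \emph{regular} if $\varphi*\xi\ne0$ almost everywhere, and then put $r[\xi]=h_+1_{\{\varphi*\xi>0\}}+h_-1_{\{\varphi*\xi<0\}}$.

\begin{lemma}\label{l:conv}
\leavevmode
\begin{enumerate}
\item If $x\in\mathcal D$ has finite variation and $x_0=0$, then $\int_{[0,t]}\varphi(t-s)dx_s=\varphi(0)x_t+(\varphi'*x)(t)$. This is bounded in absolute value by $C\sup_{s\le t}|x_s|$.
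\end{enumerate}
Under Assumption~\ref{A2} we also have the following.
\begin{enumerate}\setcounter{enumi}{1}
\item If $f\in L^1[0,t]$ and $\varphi*f=0$ on $[0,t]$, then $f=0$ a.e.
\item The functions $\varphi*\xi$, $\xi\in\mathcal C([0,T])$, are dense in $L^1[0,T]$.
\item For measurable $r:[0,T]\to[h_-,h_+]$, the function $\int_0^\cdot r$ is a uniform limit of functions $\int_0^\cdot r[\xi]$ with regular $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is integration by parts. Part 2 follows from Titchmarsh's theorem \cite{Titchmarsh}: if $f*g=0$ a.e.\ on $[0,t]$, then $f$ and $g$ vanish a.e.\ on initial intervals whose lengths add up to at least $t$. If $g\in L^\infty$ annihilates all $\varphi*\xi$, then $\varphi*g(T-\cdot)=0$, so $g=0$. This gives 3.

For 4, by fast switching we may assume that $r$ takes only the values $h_\pm$. Approximate the corresponding $\pm1$-valued function in $L^1$ by some $\varphi*\xi$. The zero sets in $(0,T]$ of $\varphi*(\xi+c)=\varphi*\xi+c\Phi$ are disjoint for different $c$. So $\xi+c$ is regular for some arbitrarily small $c$.
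\end{proof}

\subsection{Reformulation of Hawkes processes}\label{ss:ref}
We construct $Z$ by thinning, as in \cite{DFH}. Let $\mathcal N^j$ be independent unit rate Poisson random measures on $[0,T]\times[0,\lambda]$, independent of the configuration. Then $Z^j$ counts the points $(s,z)$ of $\mathcal N^j$ with $z\le h(I^j_{s-})$. Its increments are dominated by those of the Poisson process $\Pi^j_t=\mathcal N^j([0,t]\times[0,\lambda])$.

Let $V_i=(V_{ji})_{1\le j\le N}$ be the \emph{neighbourhood} of $i$, and let $\mu$ be the Bernoulli$(q)$ product measure on $\{0,1\}^N$. For $e\in\{0,1\}^N$ put
\[
Y^j_t=\int_{[0,t]}\varphi(t-s)dZ^j_s,\qquad I_t(e)=\theta_N\sum_jU_je_jY^j_t,\qquad F_t(e)=h(I_t(e)).
\]
Thus $h(I^i_t)=F_t(V_i)$. The mean and variance of $I_t(\cdot)$ under $\mu$ are
\[
m_t=qI^0_t,\qquad v_t=q(1-q)\theta_N^2\sum_j(Y^j_t)^2.
\]
Let $(\mathcal F_t)$ be the filtration generated by $Z$ alone, and put
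\[
L^j_t(e)=\exp\Big(\int_0^t(\lambda-F_s(e))ds\Big)\prod_{s\le t:\,\Delta Z^j_s=1}\frac{F_{s-}(e)}\lambda\ \in(0,e^{\lambda t}].
\]

\begin{lemma}[Decoupling]\label{l:dec}
Fix $U$. Let $V_1,\dots,V_N$ be independent, with arbitrary laws $\pi_j=\rho_j\,\mu$.
\begin{enumerate}
\item Let $\tau\le T$ be an $(\mathcal F_t)$-stopping time. Given $\mathcal F_\tau$, the $V_j$ are independent with $\mu$-densities $\hat\rho_j=\rho_jL^j_\tau/\pi_j(L^j_\tau)$. For all $e$ and $S\subset\{1,\dots,N\}$,
\begin{equation}\label{eq:prod}
\E\prod_{j\in S}\hat\rho_j(e)=\prod_{j\in S}\rho_j(e).
\end{equation}
\item For $t\le T$ and deterministic $c_1,\dots,c_N$,
\[
\E\Big(\sum_jc_j\big(F_t(V_j)-\pi_j(F_t)\big)\Big)^2\le2\lambda^2e^{\lambda t}\sum_jc_j^2\|\rho_j\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\PP_0$ be the law of $N$ independent Poisson processes with rate $\lambda$. By the likelihood formula for point processes with bounded intensities \cite[Chapter~VI]{Bremaud}, given $V_j=e^{(j)}$ for all $j$, the law of $Z$ on $\mathcal F_\tau$ has $\PP_0$-density $\prod_jL^j_\tau(e^{(j)})$. Bayes' formula gives the conditional law of the $V_j$, and $Z$ has density $\prod_j\pi_j(L^j_\tau)$. So the left side of \eqref{eq:prod} equals
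\[
\prod_{j\in S}\rho_j(e)\cdot\E_0\Big[\prod_{j\in S}L^j_\tau(e)\prod_{j\notin S}\pi_j(L^j_\tau)\Big].
\]
The last integrand is the density of $Z$ when $\pi_j$ is replaced by $\delta_e$ for $j\in S$. Its expectation is therefore $1$.

For 2, take $\tau=t$. We have $\E[1/\pi_j(L^j_t)]=\E_0\prod_{k\ne j}\pi_k(L^k_t)=1$, since this product is the density of the process in which vertex $j$ has constant intensity $\lambda$. Hence
\[
\E\,\mu(\hat\rho_j^2)\le\E\|\hat\rho_j\|\le e^{\lambda t}\|\rho_j\|.
\]
The function $F_t$ is $\mathcal F_t$-measurable, with values in $[0,\lambda]$. Write the sum in 2 as
\begin{equation}\label{eq:split}
\sum_jc_j\big(F_t(V_j)-\mu(\hat\rho_jF_t)\big)+\mu\Big(F_t\sum_jc_j(\hat\rho_j-\rho_j)\Big).
\end{equation}
Given $\mathcal F_t$, the first term is centered with variance at most $\lambda^2\sum c_j^2$, and the second is constant. By \eqref{eq:prod}, for fixed $e$ the variables $\hat\rho_j(e)-\rho_j(e)$ are centered and uncorrelated. By Cauchy--Schwarz, the second term thus has second moment at most $\lambda^2\sum_jc_j^2\,\E\mu(\hat\rho_j^2)$. Since $\|\rho_j\|\ge1$, the claim follows.
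\end{proof}

\noindent
In the rest of this subsection $\theta_N=N^{-1/2}$. Let $H(y,v)=\E h(y+\sqrt v\,G)$ with $G$ standard normal. If $h_{Lip}$ is the Lipschitz constant of $h$, then
\[
|H(y,v)-H(y',v')|\le h_{Lip}\big(|y-y'|+|v-v'|^{1/2}\big).
\]

\begin{lemma}\label{l:gauss}
Let $\mu'$ be a Bernoulli product measure with parameters $q+\delta_j$, where $|\delta_j|\le KN^{-1/2}$. Then for all $t\le T$,
\[
\Big|\mu'(F_t)-H\Big(m_t+N^{-1/2}\sum_jU_j\delta_jY^j_t,\ v_t\Big)\Big|\le C_KN^{-1/4}\max_j\Pi^j_T,
\]
and the right side tends to $0$ in $L^2$.
\end{lemma}

\begin{proof}
A sum of independent centered variables $\xi_j$ with total variance $s^2$ has $L^1$-Wasserstein distance at most $s^{-2}\sum\E|\xi_j|^3$ from $N(0,s^2)$ \cite{Goldstein}. For $I_t(\cdot)$ under $\mu'$, this is at most $CN^{-1/2}\max_j\Pi^j_T$. The variance under $\mu'$ differs from $v_t$ by at most $C_KN^{-1/2}\max_j(\Pi^j_T)^2$. Finally, $\E\max_j(\Pi^j_T)^2\le(N\E(\Pi^1_T)^8)^{1/4}$.
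\end{proof}

\begin{lemma}\label{l:tight}
For each $N$, let the configuration have an arbitrary law.
\begin{enumerate}
\item The sequence $M^{N,i}$ is tight with continuous limit points. Moreover, $\E\sup_{s\le t}(M^{N,i}_s)^2\le4\lambda t$, $\E v_t\le Ct$ and $\E\|v\|\le C$.
\item For $C_1,\varepsilon>0$ there is a compact set $\K$ of pairs $(x,v)\in\mathcal C_0^2$ with $v\ge0$, not depending on the laws of the configurations, with the following property. If $\limsup_N\E\int_0^T(D^{N,0}_t)^2dt\le C_1$, then for all $r>0$,
\[
\limsup_N\PP\big((X^N,v)\text{ has uniform distance more than $r$ from }\K\big)\le\varepsilon.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The second moment bound for $M=M^{N,i}$ is Doob's inequality. The increments of $[M]$ are dominated by those of $\frac1N\sum_j\Pi^j$. So the Burkholder--Davis--Gundy inequality gives
\[
\E\sup_{s\le u\le t}|M_u-M_s|^4\le C\big((t-s)^2+(t-s)/N\big).
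\]
The linear interpolation $\tilde M$ of $M$ with mesh $T/N$ therefore satisfies $\E\|M-\tilde M\|^4\le C/N$ and $\E|\tilde M_t-\tilde M_s|^4\le C|t-s|^2$. By Kolmogorov's criterion, $\tilde M$ lies in a fixed compact subset of $\mathcal C_0$ with probability at least $1-\varepsilon/2$. The same holds for $\int_0^\cdot D^{N,0}$ and large $N$, as its $\frac12$-H\"older constant is at most $\|D^{N,0}\|_{L^2}$.

For $s\le t$ we have $|Y^j_t|\le C\Pi^j_T$ and $|Y^j_t-Y^j_s|\le C(\Pi^j_t-\Pi^j_s+(t-s)\Pi^j_T)$. Hence
\[
|v_t-v_s|\le A_t-A_s,\qquad A_t=\frac CN\sum_j\Pi^j_T(\Pi^j_t+t\Pi^j_T).
\]
Here $\E A_t=C't$ for a constant $C'$. By the law of large numbers and monotonicity, $\sup_t|A_t-C't|\to0$ in probability. So $v$ is uniformly close to $t\mapsto\inf_s(v_s+C'|t-s|)$, which is non-negative, $C'$-Lipschitz and starts in $0$.
\end{proof}

\subsection{Circuits}\label{ss:circ}
Let Assumption~\ref{A2} hold. For $\omega=(x,v)\in\mathcal D^2$ with $v\ge0$, put $m_t(x)=q(\varphi(0)x_t+(\varphi'*x)(t))$. By Lemma~\ref{l:conv}.1, $m_t(X^N)=m_t$. For a function $\gamma(t,\omega)$ define
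\[
u[\gamma](t,\omega)=H\big(m_t(x)+\gamma(t,\omega),v_t\big).
\]
This is the mean rate of vertices which receive the extra input $\gamma$. A \emph{circuit} is a finite sequence of \emph{units}
\begin{equation}\label{eq:circ}
u_l=u\Big[\sum_{k<l}c_{lk}\,\varphi*u_k\Big],\qquad l=1,\dots,L,
\end{equation}
with real $c_{lk}$, where the convolution acts on $t$. An \emph{output} is a linear combination $\sum a_lu_l$ of the units of a circuit. Finitely many circuits can be merged into one, so the outputs form a vector space. Units take values in $[0,\lambda]$ and are uniformly continuous in $\omega$ for $\|\cdot\|$, uniformly in $t$.

\begin{proposition}\label{p:circ}
Let $b$ be admissible and $w\in\R$. There is $B<\infty$ with the following property. For every $\eta>0$ and every compact set $\K$ of pairs $(x,v)\in\mathcal C_0^2$ with $v\ge0$, there is an output $f=\sum a_lu_l$ such that
\[
\sum_la_l=w,\qquad|f|\le B\text{ everywhere},\qquad|f(t,x,v)-b(t,x)|\le\eta\text{ on }[\eta,T]\times\K.
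\]
\end{proposition}

\noindent
It is important that $B$ does not depend on $\K$.

\begin{proof}
Let $\Gamma$ be the closure in $\mathcal C([0,T]\times\K)$ of the functions $\varphi*f$, where $f$ is an output. Let $\mathscr R$ be the vector space of bounded continuous $f$ on $(0,T]\times\K$ with $\varphi*f\in\Gamma$. Say that a sequence converges \emph{boundedly} if it is uniformly bounded and converges uniformly on $[\delta,T]\times\K$ for each $\delta>0$. Then $\mathscr R$ is closed under bounded convergence. For $\gamma\in\Gamma$, the function $u[\gamma]$ is a uniform limit of units, so $u[\gamma]\in\mathscr R$.

\medskip\noindent
{\bf Step 1: Thresholds.}
Since $h>0$, we have $\gamma_0:=\varphi*u[0]\ge c\Phi$, and $\Phi>0$ on $(0,T]$. Hence $u[\pm R\gamma_0]\to h_\pm$ boundedly as $R\to\infty$. Thus $1\in\mathscr R$ and $\Phi\in\Gamma$. For $\gamma\in\Gamma$, boundedly,
\begin{equation}\label{eq:thr}
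\int_0^1u[R(\gamma-c\Phi)]\,dc\xrightarrow{R\to\infty}h_-+(h_+-h_-)\,[\gamma/\Phi]_0^1.
\end{equation}
So $[\gamma/\Phi]_0^1\in\mathscr R$. We may replace $\gamma$ by linear combinations of $\gamma$ and $\Phi$. Piecewise linear approximation then gives $\psi(\gamma/\Phi)\in\mathscr R$ for every bounded continuous $\psi$.

Call two points of $(0,T]\times\K$ \emph{equivalent} if $\gamma/\Phi$ takes the same value at both, for every $\gamma\in\Gamma$. The span of the functions $\cos(\gamma/\Phi)$, $\gamma\in\Gamma$, is an algebra contained in $\mathscr R$. It contains the constants and separates inequivalent points. Its uniform closure is stable under truncation. The Stone--Weierstrass theorem on the sets $[\delta,T]\times\K$ therefore gives
\begin{equation}\label{eq:SW}
\text{every bounded continuous function that is constant on classes lies in }\mathscr R.
\end{equation}

\noindent
{\bf Step 2: Equivalent points have the same value of $\varphi(t)/\Phi(t)$.}
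We construct a short pulse at time $0$. Assume $h(0)\ne h_+$; otherwise use $h_-$ and the argument $-\Phi/\Phi(\varepsilon)$ below. Put
\[
z_\varepsilon=\frac{\varphi*\big(u[\Phi/\Phi(\varepsilon)]-h_+\big)}{\Phi}.
\]
Since $m_0(x)=v_0=0$ and $\varphi(t)\sim\ell(0)t^\beta$, for $s>0$ and $\omega\in\K$,
\[
z_\varepsilon(\varepsilon s,\omega)\xrightarrow{\varepsilon\to0}z(s):=(\beta+1)\int_0^1(1-r)^\beta\big(h((rs)^{\beta+1})-h_+\big)dr.
\]
The function $z$ is continuous, and $z(0+)=h(0)-h_+\ne0$.

On $[0,T]$ we have $\varphi(t)\le Ct^\beta$ and $ct^{\beta+1}\le\Phi(t)\le Ct^{\beta+1}$. So there is a bounded function $k$, tending to $0$ at infinity and independent of $\varepsilon$ and $\omega\in\K$, with $|u[\Phi/\Phi(\varepsilon)](\varepsilon s,\omega)-h_+|\le k(s)$. This gives
\[
|z_\varepsilon(t,\omega)|\le C\,\frac\varepsilon t\int_0^{t/\varepsilon}k(s)ds.
\]
Hence there is $s_0$ such that $|z_\varepsilon(t,\omega)|\le|z(0+)|/2$ whenever $t\ge s_0\varepsilon$.

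Let $\psi(y)=[\,|y|-|z(0+)|/2\,]_0^1$. The function $p_\varepsilon=\varepsilon^{-1}\psi(z_\varepsilon)\in\mathscr R$ is non-negative and vanishes for $t\ge s_0\varepsilon$. Its time integral tends to $c_0=\int_0^{s_0}\psi(z(s))ds>0$. So $\varphi*p_\varepsilon\in\Gamma$ converges pointwise on $(0,T]\times\K$ to $c_0\varphi(t)$, and the claim follows.

\medskip\noindent
{\bf Step 3: Equivalent points have the same time.}
Suppose not. Let $t_0$ be the infimum of all $t$ such that some $(t,\omega)$ is equivalent to some $(t',\omega')$ with $t'>t$. The function $\varphi/\Phi$ is continuous on $(0,T]$ and tends to infinity at $0$. It is strictly decreasing near $0$, because $\varphi'\Phi/\varphi^2\to\beta/(\beta+1)<1$. So $t_0>0$ by Step~2.

By \eqref{eq:SW}, $\mathscr R$ contains all bounded continuous functions of $t$ that are constant on $[t_0,T]$. Approximate $1_{[s,T]}$ by such functions. For every pair $t<t'$ as above, we get
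\[
\frac{\Phi(t-s)}{\Phi(t)}=\frac{\Phi(t'-s)}{\Phi(t')},\qquad0<s\le t_0.
\]
Take a sequence of pairs with $t\to t_0$. The choice $s=t_0$ shows that $t'\to t_0$. For $s<t_0$, take logarithms and divide by $t'-t$. In the limit, $(\varphi/\Phi)(t_0-s)=(\varphi/\Phi)(t_0)$. This is impossible, since $\varphi/\Phi$ is unbounded near $0$.

\medskip\noindent
{\bf Step 4: Equivalent points have the same past.}
Let $(t,\omega)$ and $(t,\omega')$ be equivalent. The set
\[
E=\{s:\gamma(s,\omega)=\gamma(s,\omega')\text{ for all }\gamma\in\Gamma\}
\]
is closed and contains $t$. For $\gamma\in\Gamma$ and $\chi\in\mathcal C([0,T])$, the function $\chi\gamma$ is constant on classes by Step~3. So $\varphi*(\chi\gamma)\in\Gamma$ by \eqref{eq:SW}. For $s\in E$, this gives
\[
\int_0^s\varphi(s-r)\chi(r)\big(\gamma(r,\omega)-\gamma(r,\omega')\big)dr=0\qquad\text{for all }\chi.
\]
Thus $r\in E$ whenever $0\le r<s$ and $\varphi(s-r)>0$. As $\varphi>0$ on some interval $(0,r_0]$, we obtain $[0,t]\subset E$.

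Apply this to $\gamma=\varphi*u[a\Phi]$, $a\in\R$, and use Lemma~\ref{l:conv}.2. For $0<s\le t$, we get
\[
H(y+\cdot,v_s)=H(y'+\cdot,v'_s),\qquad\text{where }y=m_s(x),\ y'=m_s(x').
\]
So the distributional Fourier transform of $h$ is annihilated by the function $\xi\mapsto e^{iy\xi-v_s\xi^2/2}-e^{iy'\xi-v'_s\xi^2/2}$. If $v_s\ne v_s'$, this function vanishes only at $0$. Then $h$ is a bounded polynomial, contradicting $h_-\ne h_+$. So $v_s=v'_s$. If $y\ne y'$, then $H(\cdot,v_s)$ is periodic, which again contradicts $h_-\ne h_+$. Hence $m(x)=m(x')$ on $[0,t]$. Since $\int_0^\cdot m_s(x)ds=q\,\varphi*x$, Lemma~\ref{l:conv}.2 gives $x=x'$ on $[0,t]$.

\medskip\noindent
{\bf Step 5: Conclusion.}
Let $g:[0,T]\times\K\to[0,1]$ be continuous, with $g(t,\omega)$ depending only on $\omega|_{[0,t]}$. For continuous $\xi$, the function $\xi*(\Phi g)$ lies in $\mathscr R$, by Steps~3 and~4 and \eqref{eq:SW}. So $(\varphi*\xi)*(\Phi g)\in\Gamma$. By Lemma~\ref{l:conv}.3, we can let $\varphi*\xi$ approach $\delta^{-1}1_{[0,\delta]}$ in $L^1$, and then let $\delta\to0$. As $\Phi g$ is uniformly continuous and vanishes at $t=0$, this shows $\Phi g\in\Gamma$.

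Use \eqref{eq:thr} with $\gamma=\Phi g$, and replace the integral by a Riemann sum. It follows that $h_-+(h_+-h_-)g$ is a uniform limit on $[\eta,T]\times\K$ of \emph{convex} combinations of units.

Let $h_\circ=(h_-+h_+)/2$. Choose $A>|w|$, depending only on $\|b\|,w,h_\pm$, so large that $(b+Ah_\circ)/(A+w)$ takes values in $[h_-,h_+]$. Approximate this function and the constant $h_\circ$ by convex combinations $f_1$ and $f_2$ of units. Then $f=(A+w)f_1-Af_2$ has the required properties, with $B=(2A+w)\lambda$.
\end{proof}

\subsection{Results on the synaptic weights}\label{ss:weights}
Let Assumption~\ref{A2} hold. Given admissible $b^0,\dots,b^n$, $w\in\R^{n+1}$ and $\varepsilon,C_*>0$, call a configuration \emph{good} if it satisfies \eqref{G1}, \eqref{G2} and
\begin{equation}\label{G3}
\E_{UV}\int_0^T\big|\bar h_t-H(m_t,v_t)\big|dt\le\varepsilon.
\end{equation}

\begin{proposition}\label{p:plant}
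There is $C_0$, depending only on $\lambda,T,n$, such that the following holds for all $b^0,\dots,b^n,w,\varepsilon$ and $C_*\ge2C_0$.
\begin{enumerate}
\item Conditionally on any value of $(U_i,V_{ji})_{1\le i,j\le n}$, we have $\liminf_N\PP((U,V)\text{ is good})>0$.
\item On a suitable probability space there are types $U'$, which differ from $U$ in $O_{\PP}(\sqrt N)$ places, such that $\liminf_N\PP((U',V)\text{ is good})\ge1-C_0/C_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
We fix $(U_i,V_{ji})_{1\le i,j\le n}$ throughout, and choose the parameters in the following order.
\begin{itemize}
\item Let $B\ge\max_i\|b^i\|$ be a bound in Proposition~\ref{p:circ} for all $(b^i,w_i)$. Put $C_2=8\lambda^2e^{\lambda T}$ and $C_1=3T(B^2+C_2+1)$.
\item Choose $\varepsilon_0\in(0,T)$ with $8B^2\sqrt{\varepsilon_0}+2\sqrt T(\varepsilon_0^2+4B^2\varepsilon_0)\le1$. Let $\K$ be the set from Lemma~\ref{l:tight}.2 for $C_1,\varepsilon_0$.
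\item Take one circuit \eqref{eq:circ} with outputs $f^i=\sum_la^i_lu_l$, $0\le i\le n$, as in Proposition~\ref{p:circ} for $b^i,w_i,\K$ and accuracy $\varepsilon_0$.
\item Let $\eta\in(0,\frac12]$ be small, depending on this circuit and on $\varepsilon$.
\end{itemize}

\noindent
{\bf Step 1: A construction of the Erd\H{o}s-R\'enyi graph.}
Define recursively, independently of $N$,
\[
\kappa_l=\exp\Big(\frac{2L}{q(1-q)}\sum_{k<l}\frac{c_{lk}^2}{\alpha_k^2}\Big),\qquad\alpha_l=\frac\eta{2\kappa_l}\le\frac14.
\]
For large $N$, split $\{n+1,\dots,N\}$ into groups $G_1,\dots,G_L$, each of size at least $N/(2L)$. Sample the remaining types and the remaining entries of $V_1,\dots,V_n$. Independently of these, \emph{mark} each vertex of $G_l$ independently with probability $\alpha_l$. Let $S_l\subset G_l$ be the marked set and $n_l=\alpha_l|G_l|$. Let $\mathcal G$ be the $\sigma$-field generated by these variables.

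Let $\mu_l$ be the Bernoulli product measure with parameters $q+\delta_j$, where
\[
\delta_j=c_{lk}U_j\sqrt N/n_k\quad\text{for }j\in S_k,\ k<l,
\]
and $\delta_j=0$ otherwise. Its density $\Lambda_l$ with respect to $\mu$ satisfies
\[
\mu(\Lambda_l^2)=\prod_j\Big(1+\frac{\delta_j^2}{q(1-q)}\Big)\le\kappa_l.
\]
Put $\Lambda_l'=\Lambda_l\wedge(\kappa_l/\eta)$. Then $\mu(\Lambda'_l)\ge1-\eta$. So the probability measure $\pi^1_l=\Lambda_l'\mu/\mu(\Lambda_l')$ has density at most $1/\alpha_l$, and
\begin{equation}\label{eq:tv}
|\pi^1_l(F_t)-\mu_l(F_t)|\le\lambda\eta.
\end{equation}
Consequently $\pi^0_l=(\mu-\alpha_l\pi^1_l)/(1-\alpha_l)$ is a probability measure with density at most $2$.

Given $\mathcal G$, sample the $V_j$, $j>n$, independently. Use the law $\pi_j=\pi^1_l$ if $j\in S_l$, and $\pi_j=\pi^0_l$ if $j\in G_l\setminus S_l$. The marks in $G_L$ influence only the neighbourhoods of the vertices in $G_L$. Since $\alpha_L\pi^1_L+(1-\alpha_L)\pi^0_L=\mu$, summing over these marks leaves independent neighbourhoods with law $\mu$. Now sum over the marks in $G_{L-1}$, and so on. This shows that $(U,V)$ has \emph{exactly} the law of Assumption~\ref{A2}, given the fixed entries.

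\medskip\noindent
{\bf Step 2: The types.}
Divide the vertices $j>n$ into $2^{n+1}L$ cells, according to their group, their mark and the pattern $(V_{j1},\dots,V_{jn})$. To each cell $\mathsf c$ assign a number $a_{\mathsf c}$ as follows. The marked cell of $G_l$ whose pattern is the $i$-th unit vector gets $a^i_l$. The marked cell of $G_l$ with pattern $0$ gets $a^0_l-\sum_{i\ge1}a^i_l$. All other cells get $0$.

For $\mathcal G$-measurable types $U'$, let $\mathcal E_N(U')\in\mathcal G$ be the event that $U'$ differs from $U$ in at most $N^{3/4}$ places, and
\[
\Big|N^{-1/2}\sum_{j\in\mathsf c}U'_j-a_{\mathsf c}\Big|\le\eta\quad\text{for all }\mathsf c,\qquad\Big|\frac{|S_l|}{n_l}-1\Big|\le N^{-1/4}\quad\text{for all }l.
\]
The cells are independent of $U$, and each has size of order $N$ with probability tending to one. The central limit theorem gives $\liminf_N\PP(\mathcal E_N(U))>0$. Moreover, changing $O_{\PP}(\sqrt N)$ types, cell by cell, gives a $U'$ with $\PP(\mathcal E_N(U'))\to1$.

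For both choices of $U'$, it remains to prove
\begin{equation}\label{eq:goal}
\liminf_N\PP\big((U',V)\text{ is good}\mid\mathcal E_N(U')\big)\ge1-C_0/C_*.
\end{equation}
From now on, all processes refer to the configuration $(U',V)$, and $\tilde\E$ denotes expectation given $\mathcal E_N(U')$. We apply Lemma~\ref{l:dec} conditionally on $\mathcal G$, with point masses as $\pi_1,\dots,\pi_n$. On $\mathcal E_N(U')$, for $0\le i\le n$,
\begin{equation}\label{eq:sums}
\Big|N^{-1/2}\sum_{j\in S_l}U'_jV_{ji}-a^i_l\Big|\le2^n\eta,\qquad\Big|N^{-1/2}\sum_{j\in G_l\setminus S_l}U'_jV_{ji}\Big|\le2^n\eta,
\end{equation}
and
\begin{equation}\label{eq:dens}
\frac1N\sum_{j>n}\|\rho_j\|\le2+\sum_l\frac{|S_l|}{N\alpha_l}\le4.
\end{equation}
Since $\sum_la^i_l=w_i$, \eqref{eq:sums} implies \eqref{G1} for small $\eta$ and large $N$.

\medskip\noindent
{\bf Step 3: The marked vertices compute the circuit.}
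Put $\hat u_l(t)=\pi^1_l(F_t)$, and write $u_l(t)=u_l(t,X^N,v)$. All $o(1)$ terms below are uniform in $t\le T$. By \eqref{eq:tv} and Lemma~\ref{l:gauss},
\[
\tilde\E\Big|\hat u_l(t)-H\Big(m_t+\sum_{k<l}\frac{c_{lk}}{n_k}\sum_{j\in S_k}U_jU'_jY^j_t,\ v_t\Big)\Big|\le\lambda\eta+o(1).
\]
Replacing $U_jU_j'$ by $1$ costs $O(N^{-1/4})$ in $L^1$. Next, $n_k^{-1}\sum_{j\in S_k}Y^j$ differs from $\varphi*\big(n_k^{-1}\sum_{j\in S_k}h(I^j)\big)$ by $O(N^{-1/2})$ in $L^2$, by Doob's inequality and Lemma~\ref{l:conv}.1. By Lemma~\ref{l:dec}.2, $n_k^{-1}\sum_{j\in S_k}h(I^j_t)=\hat u_k(t)+o(1)$ in $L^2$. Altogether,
\[
\tilde\E|\hat u_l(t)-u_l(t)|\le\lambda\eta+h_{Lip}\sum_{k<l}|c_{lk}|\,\big(\varphi*\tilde\E|\hat u_k-u_k|\big)(t)+o(1).
\]
By induction on $l$, the left side is at most $C'\eta+o(1)$. Here $C'$ depends on the circuit, but not on $\eta$. Since $\hat u_l,u_l\in[0,\lambda]$, a bound of the same form holds for the second moment.

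\medskip\noindent
{\bf Step 4: The drifts.}
For $0\le i\le n$ let
\[
\Delta^i_t=N^{-1/2}\sum_{j>n}U'_jV_{ji}\big(F_t(V_j)-\pi_j(F_t)\big).
\]
Lemma~\ref{l:dec}.2 and \eqref{eq:dens} give $\tilde\E(\Delta^i_t)^2\le C_2$. This bound does not depend on the circuit. By \eqref{eq:sums},
\[
\Big|D^i_t-\Delta^i_t-\sum_la^i_l\hat u_l(t)\Big|\le2^{n+1}L\lambda\eta+n\lambda N^{-1/2}.
\]
By Step~3, we can thus choose $\eta$ so small that, for large $N$,
\[
D^i_t=f^i(t,X^N,v)+\Delta^i_t+d^i_t,\qquad\sup_t\tilde\E(d^i_t)^2\le1.
\]
As $|f^0|\le B$ everywhere, $\tilde\E\int_0^T(D^0_t)^2dt\le C_1$. So Lemma~\ref{l:tight}.2 applies with our set $\K$. The functions $f^i$ and $b^i$ are uniformly continuous in the path, and are $\varepsilon_0$-close on $[\varepsilon_0,T]\times\K$. By the choice of $\varepsilon_0$,
\[
\limsup_N\tilde\E\int_0^T\big(f^i(t,X^N,v)-b^i(t,X^N)\big)^2\frac{dt}{\sqrt t}\le1.
\]
Hence the $\tilde\E$-expectation of the left side of \eqref{G2} has upper limit at most
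\[
C_0:=3(n+1)\big(1+2\sqrt T(C_2+1)\big).
\]

Finally, $\sum_{j\in G_l}\pi_j=|G_l|\,\mu+(|S_l|-n_l)(\pi^1_l-\pi^0_l)$. So Lemma~\ref{l:dec}.2, with $c_j=1/N$ for $j>n$, gives $\tilde\E|\bar h_t-\mu(F_t)|=o(1)$. By Lemma~\ref{l:gauss}, the $\tilde\E$-expectation of the left side of \eqref{G3} tends to $0$. Markov's inequality now proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}\label{ss:T1}
Put $a_0=a$, and $a_i=aq$ for $i\ge1$. For $0\le i\le N$ let
\begin{align*}
\Delta^i_t&=\sum_{j\ne i}U_jV_{ji}\big(F_t(V_j)-\mu(F_t)\big),\\
\Xi^i&=\theta_N\int_0^T|\Delta^i_t|dt+\|M^i\|+|W^{N,i}-a_i|+\|v\|^{1/2}+\theta_N.
\end{align*}
We have $|D^i_t-W^{N,i}\mu(F_t)-\theta_N\Delta^i_t|\le\lambda\theta_N$ and $|\mu(F_t)-h(m_t)|\le h_{Lip}\sqrt{v_t}$. Hence
\[
\Big\|J^i-a_i\int_0^\cdot h(m_s)ds\Big\|\le C\,\Xi^i.
\]
For $i=0$, Lemma~\ref{l:conv}.1 gives $\|m-aq\,\varphi*h(m)\|\le C\Xi^0$. So $\|m-I\|\le C\Xi^0$ by Gronwall's inequality. Therefore
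\begin{equation}\label{eq:gron}
\|I^i-I\|\le C(\Xi^0+\Xi^i),\qquad1\le i\le N.
\end{equation}

\noindent
{\bf Proof of 1.:}
Lemma~\ref{l:dec}.2, conditionally on $U$ and $V_i$, gives $\E(\Delta^i_t)^2\le CN$. Each of $\E\|M^i\|^2$, $\operatorname{Var}W^{N,i}$ and $\E\|v\|$ is at most $CN\theta_N^2$, and $\E W^{N,i}\to a_i$. So $\E(\Xi^i)^2\to0$, and \eqref{eq:gron} applies.

\medskip
For 2 and 3 we may assume $h\ge h_*>0$. Indeed, let $h_*$ be the minimum of $h$ on $[-\|I\|-1,\|I\|+1]$. In the thinning construction, replacing $h$ by $h\vee h_*$ changes neither $I$ nor the events $\{\max_i\|I^i-I\|\le\varepsilon\}$ for $\varepsilon<1$.

\medskip\noindent
{\bf Proof of 2.:}
Let $K=\max(2,e^{\lambda T},\lambda/h_*)$ and $K_1=1+\E K^{2+2\Pi^1_T}$. The events
\[
\Omega_t=\Big\{\max_jK^{1+Z^j_t}\le N^{1/4},\ \sum_jK^{2+2Z^j_t}\le K_1N\Big\}\in\mathcal F_t
\]
decrease in $t$. Since $K^{\Pi^1_T}$ has all moments, $\PP(\Omega_T^c)=O(N^{-2})$.

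Fix $i$, $t$ and $e$, and condition on $U$ and $V_i$. Apply Lemma~\ref{l:dec}.1 with
\[
\tau=t\wedge\inf\{u:\max_jK^{1+Z^j_u}>N^{1/4}\}.
\]
For $j\ne i$ put $x_j(e)=U_jV_{ji}(\hat\rho_j(e)-1)$. The bounds $(h_*/\lambda)^{Z^j_\tau}\le L^j_\tau\le e^{\lambda T}$ give $|x_j(e)|\le K^{1+Z^j_\tau}\le KN^{1/4}$. Expanding the product and using \eqref{eq:prod}, we find
\[
\E\prod_{j\ne i}\big(1+sx_j(e)\big)=1\qquad\text{for all }s\in\R.
\]
Take $s=\pm\sqrt{\log N/N}$. For large $N$ we have $|sx_j|\le\frac12$, so $1+sx_j\ge\exp(sx_j-s^2x_j^2)$. On $\Omega_t$ we have $\tau=t$ and $s^2\sum_jx_j^2\le K_1\log N$. Hence
\[
\E\Big[\exp\Big|s\sum_jx_j(e)\Big|;\,\Omega_t\Big]\le2N^{K_1}.
\]

Split $\Delta^i_t$ as in \eqref{eq:split}. On $\Omega_t$, the second term is bounded by $\lambda\,\mu(|\sum_jx_j|)$, and we apply Jensen's inequality in $e$. To the first term we apply Hoeffding's lemma given $\mathcal F_t$. This yields
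\[
\E\big[\exp(|s\Delta^i_t|/\lambda);\,\Omega_t\big]\le4N^{K_1+1/8}.
\]
By Jensen's inequality in $t$ and Markov's inequality, for $C$ large,
\[
\PP\Big(\int_0^T|\Delta^i_t|dt>C\sqrt{N\log N},\ \Omega_T\Big)\le N^{-3}.
\]

The martingale $M^i/\theta_N$ has jumps bounded by $1$ and predictable variation at most $\lambda TN$. By the Bernstein inequality for martingales \cite{vdG},
\[
\PP(\|M^i\|>\theta_Ny)\le2\exp\Big(-\frac{y^2}{2(\lambda TN+y)}\Big).
\]
Hoeffding's inequality controls $W^{N,i}-\E W^{N,i}$, and $\|v\|\le CN\theta_N^2$ on $\Omega_T$. A union bound over $i$ shows that
\[
\max_{0\le i\le N}\Xi^i\le C\theta_N\sqrt{N\log N}+o(1)
\]
with probability $1-O(N^{-2})$, where $o(1)$ is deterministic. Now use \eqref{eq:gron} and the Borel--Cantelli lemma.

\medskip\noindent
{\bf Proof of 3.:}
Choose an interval $A\subset(0,T)$ on which $|\varphi(T-\cdot)|\ge c$. If $\mathcal N^j$ has exactly one point, and this point lies in $A\times[0,h_*]$, then $|Y^j_T|\ge c$. If $\mathcal N^j$ has no point, then $Z^j_T=0$. So, with probability tending to one,
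\[
\sum_j(Y^j_T)^2\ge cN,\qquad\sum_j|Y^j_T|^3\le CN,\qquad\#\{j:Z^j_T=0\}\ge cN.
\]
On this event, the Berry--Esseen theorem gives, for both signs and large $N$,
\[
\mu\Big(\pm(I_T(\cdot)-m_T)>\sqrt{\tfrac12v_T\log N}\Big)\ge N^{-1/3}.
\]
Condition on $U$ and $\mathcal F_T$. By Lemma~\ref{l:dec}.1 the $V_j$ are independent. If $Z^j_T=0$, then $1\le L^j_T\le e^{\lambda T}$, so $V_j$ has density at least $e^{-\lambda T}$. With probability tending to one, both signs therefore occur at some vertices, and
\[
\max_{i\ge1}I^i_T-\min_{i\ge1}I^i_T\ge\sqrt{2v_T\log N}\ge c\,\theta_N\sqrt{N\log N}.\tag*{\qed}
\]

\subsection{Proof of Theorems~\ref{T2} and~\ref{T3} and Corollary~\ref{cor}}\label{ss:T2}

\begin{proof}[Proof of Theorem~\ref{T3}]
Part 2 is contained in Proposition~\ref{p:plant}.1. For part 1, let $c_j\in[-1,1]$ be functions of $(U,V_k,V_l)$. Apply Lemma~\ref{l:dec}.2, conditionally on these variables, to the terms with $j\ne k,l$. This gives
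\[
\E\Big(\sum_jc_jh(I^j_t)\Big)^2\le CN+C\,\E\Big(\sum_jc_j\Big)^2.
\]
Take $c_j=U_jV_{jk}$ (also for $k=0$), $c_j=(V_{jk}-q)(V_{jl}-q)-1_{k=l}q(1-q)$, or $c_j=V_{jk}-q$. In each case the $c_j$ are independent and centered.
\end{proof}

\noindent
For Theorem~\ref{T2}, we use the noise during a short initial time to select a target path. A strong drift then keeps $X^N$ close to this path. Write $\mathrm{Poi}(r)$ for the law of a Poisson process with intensity $r$.

\begin{lemma}\label{l:steer}
Let $g_k\in\mathcal C_0$, let the $\xi^i_k$ be regular, and let
\begin{equation}\label{eq:nu}
\nu=\sum_{k=1}^K\mathsf p_k\ \delta_{g_k}\otimes\mathrm{Poi}(r[\xi^1_k])\otimes\dots\otimes\mathrm{Poi}(r[\xi^n_k]),
\end{equation}
where the weights $\mathsf p_k>0$ sum to one. There are admissible $b^0_\delta,\dots,b^n_\delta$, $0<\delta<T/2$, such that the following holds for every $C_*$. Consider a sequence $\delta\to0$ and deterministic configurations on $N\ge\delta^{-2}$ vertices. If they satisfy \eqref{G2} with $b^i=b^i_\delta$, and \eqref{G3} with $\varepsilon=\delta^2$, then $Q^N\to\nu$.
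\end{lemma}

\begin{proof}
Partition $\R$ into intervals $A_k$ with standard normal probabilities $\mathsf p_k$. Put
\[
\Theta(x)=\frac{x_\delta}{\sqrt{h(0)\delta}},\qquad\chi_k(x)=1\wedge\frac{\operatorname{dist}(\Theta(x),A_k^c)}\delta,\qquad\chi(t)=[t/\delta-1]_0^1,
\]
and define
\[
b^0_\delta(t,x)=\frac{\chi(t)}\delta\Big[\sum_k\chi_k(x)g_k(t)-x_t\Big]_{-1}^1,\qquad b^i_\delta(t,x)=\frac{\chi(t)}\delta\sum_k\chi_k(x)\xi^i_k(t)\quad(i\ge1).
\]
These functionals vanish for $t\le\delta$ and are admissible. Let $\Psi^i=J^i-\int_0^\cdot b^i_\delta(s,X^N)ds$. By \eqref{G2} and Lemma~\ref{l:tight}.1, each $\Psi^i$ is tight with continuous limit points.

\medskip\noindent
{\bf Step 1: $\Theta(X^N)$ is asymptotically standard normal.}
By \eqref{G2} and Cauchy--Schwarz, $\E\int_0^\delta|D^0_t|dt\le C\delta^{3/4}$. Lemmas~\ref{l:tight}.1 and~\ref{l:conv}.1 then give $\E|m_t|+\E\sqrt{v_t}\le C\sqrt\delta$ for $t\le\delta$. With \eqref{G3}, we get $\E\int_0^\delta|\bar h_t-h(0)|dt\le C\delta^{3/2}$.

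Fix $z\in\R$, and let $\phi(t)=\E\exp(\mathrm izX^N_t/\sqrt\delta)$. Compensating the jumps and expanding to second order, we obtain for $t\le\delta$
\begin{align*}
\phi(t)&=1+\int_0^t\E\Big[e^{\mathrm izX^N_s/\sqrt\delta}\sum_jh(I^j_s)\big(e^{\mathrm izU_j/\sqrt{N\delta}}-1\big)\Big]ds\\
&=1-\frac{z^2h(0)}{2\delta}\int_0^t\phi(s)ds+O\big(\delta^{1/4}+(N\delta)^{-1/2}\big).
\end{align*}
By Gronwall's inequality, $\phi(\delta)\to e^{-z^2h(0)/2}$. So the disjoint events $B_k=\{\chi_k(X^N)=1\}\in\mathcal F_\delta$ satisfy $\PP(B_k)\to\mathsf p_k$. On $B_k$, all other $\chi_{k'}$ vanish.

\medskip\noindent
{\bf Step 2: On $B_k$, $\|X^N-g_k\|\to0$ in probability.}
On $B_k$, the processes $y=X^N-g_k$ and $z=\Psi^0-g_k$ satisfy
\[
y_t=z_t-\frac1\delta\int_0^t\chi(u)[y_u]_{-1}^1du.
\]
Suppose that $y_t>2\eta$ for some $t$, where $\eta\in(0,1)$ is fixed. Let $s=\sup\{u\le t:y_u\le\eta\}$. Then $y>\eta$ on $(s,t]$ and $y_s\le\eta+N^{-1/2}$. For large $N$, it follows that
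\[
\eta/2\le y_t-y_s\le z_t-z_s-\eta\,\delta^{-1}(t-s-2\delta)^+.
\]
Thus $z_t-z_s\ge\eta/2$ and $t-s\le2\delta(1+\|z\|/\eta)$. Since $z$ is tight with continuous limit points, this has probability tending to $0$. The case $y_t<-2\eta$ is symmetric.

\medskip\noindent
{\bf Step 3: The spike trains.}
Let $1\le i\le n$. On $B_k$, Lemma~\ref{l:conv}.1 gives $\|\delta I^i-\varphi*(\chi\xi^i_k)\|\le C\delta\|\Psi^i\|$. So on this event $\delta I^i\to\varphi*\xi^i_k$, uniformly in probability. As $\xi^i_k$ is regular,
\[
\E\Big[1_{B_k}\int_0^T\big|h(I^i_t)-r[\xi^i_k](t)\big|dt\Big]\to0.
\]
Let $\tilde Z^{i,k}$ count the points $(s,z)$ of $\mathcal N^i$ with $s>\delta$ and $z\le r[\xi^i_k](s)$. For fixed $k$, these processes are independent of each other and of $B_k$. Their laws converge to $\mathrm{Poi}(r[\xi^i_k])$. The probability of $B_k\cap\{Z^i\ne\tilde Z^{i,k}\}$ is at most $\lambda\delta$ plus the last expectation. Together with Steps~1 and~2, this proves $Q^N\to\nu$.
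\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Every law in $\mathcal T_n$ is a mixture of laws $\delta_g\otimes\bigotimes_i\mathrm{Poi}(r^i)$, and hence a weak limit of finite mixtures of these. Poisson laws converge if their integrated intensities converge uniformly. By Lemma~\ref{l:conv}.4, the laws \eqref{eq:nu} are therefore dense in $\mathcal T_n$. So we may assume that $O=O'\times O''$ is a neighbourhood of $(w,\nu)$, with $\nu$ as in \eqref{eq:nu}.

Fix $C_*\ge2C_0$. There is $\delta>0$ such that every configuration on $N\ge\delta^{-2}$ vertices that is good for $b_\delta,w,\varepsilon=\delta^2,C_*$ satisfies $(\mathbf W^N,Q^N)\in O$. Otherwise, a sequence of exceptions would contradict \eqref{G1} or Lemma~\ref{l:steer}.

\medskip\noindent
{\bf Proof of 1.\ and 3.:}
Part 1 follows from Proposition~\ref{p:plant}.1. By Proposition~\ref{p:plant}.2, the probability in part 3 has lower limit at least $1-C_0/C_*$, and $C_*$ is arbitrary.

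\medskip\noindent
{\bf Proof of 2.:}
Condition on $(U_i,V_{ji})_{1\le i,j\le n}$. Let $A$ be the event that $(\mathbf W^N,Q^N)\in O$ for infinitely many $N$. By Proposition~\ref{p:plant}.1 and Fatou's lemma, $\PP(A)>0$.

We now argue as for the Hewitt--Savage zero-one law. The event $A$ is invariant under finite permutations of the vertices $n+1,n+2,\dots$. Approximate $A$ by an event $A_k$ that depends only on the configuration on $\{1,\dots,k\}$. Exchanging $\{n+1,\dots,k\}$ with a disjoint block turns $A_k$ into an independent event, which approximates $A$ equally well. So $\PP(A)=\PP(A)^2$, and hence $\PP(A)=1$.

Letting $O$ run through a countable base proves the first claim. For the second, note that $\mathcal T_0=\mathcal P(\mathcal C_0)$. Conversely, every limit point is concentrated on $\mathcal C_0$, because $X^N_0=0$ and the jumps of $X^N$ have size $N^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
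{\bf Proof of 1.:}
Let $\bar Z^N=\frac1N\sum_jZ^j$. For every configuration,
\[
\E_{UV}\Big\|\bar Z^N-\int_0^\cdot\bar h_sds\Big\|^2\le4\lambda T/N.
\]
Since $h_-\le\bar h\le h_+$, all limit points lie in $\mathcal P(\mathbb L)$.

By Lemma~\ref{l:conv}.4, the laws $\nu'=\sum_k\mathsf p_k\delta_{\int_0^\cdot r[\xi_k]}$ with regular $\xi_k$ are dense in $\mathcal P(\mathbb L)$. Apply Lemma~\ref{l:steer} with $n=0$ and $g_k=R\int_0^\cdot\xi_k$. Along any sequence as in that lemma, \eqref{G3} gives
\[
\bar Z^N=\int_0^\cdot H\big(qR\,(\varphi*\xi_k)(s),v_s\big)ds+o_{\PP}(1)\qquad\text{on }B_k.
\]
Moreover $\E\|v\|\le C$, uniformly in $R$. So, if we first take $R$ large and then $\delta$ small, every good configuration on sufficiently many vertices has a quenched law of $\bar Z^N$ in a given neighbourhood of $\nu'$. We conclude with Proposition~\ref{p:plant}.1 and the zero-one law, as for Theorem~\ref{T2}.2.

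\medskip\noindent
{\bf Proof of 2.:}
Let $O_1,O_2,\dots$ be those members of a countable base of $\mathcal P(\mathcal D)$ that meet $\mathcal P(\mathcal C_0)$. The scaling $N^{-1/2}/k$ gives the critical model with kernel $\varphi/k$, with $X^N$ divided by $k$. By Theorem~\ref{T2}.2, we can thus choose $0=N_0<N_1<\dots$ with the following property. With probability at least $1-2^{-k}$, the quenched laws of $X^N$ for this scaling and $N_{k-1}<N\le N_k$ visit each of $O_1,\dots,O_k$.

Put $\theta_N=N^{-1/2}/k$ for $N_{k-1}<N\le N_k$. By the Borel--Cantelli lemma, almost surely every $O_l$ is visited infinitely often. Theorem~\ref{T1}.1 with $a=0$ gives $\E\|I^{N,i}\|^2\to0$.
\end{proof}

\end{document}
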